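# Funnel Control Through Stops for Damped Underactuated Surface Vehicles, with a Sharp Low-Speed Curvature Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prescribed performance control of an unmanned surface vehicle (USV) that is driven and steered by one forward-only thruster. The stability theorem of Lapandić, Verginis, Dimarogonas and Wahlberg for this vehicle assumes that the closed-loop thrust never falls below a positive constant. We reach the same conclusion for the same model-free controller with no assumption on the closed-loop solution. We require instead velocity bounds and five integral properties of the open-loop hull, together with explicit inequalities. We verify these for the standard course-stable maneuvering model, started at rest and aligned with the reference. The coasting distance must be small compared with the turning radius and the funnel widths, the distance funnel must be centered ahead of the pivot point, and the disturbances must be small, with bounded impulse during each stop. The reference may then stop and restart arbitrarily, provided that its speed is attainable and its curvature stays below an explicit value $\kappa^*$. For constant funnels in calm water, this is sharp as the speed bound tends to zero. Below $\kappa^*$ the controller attains the optimal order of the error, and above $\kappa^*$ no admissible input makes the error vanish.

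## I. Introduction

Many small boats have a single steerable engine at the stern. Such a boat cannot brake, and it has no steering moment when the throttle is closed. Yet most missions begin and end at rest. A safety guarantee for a whole mission must therefore cover periods with no control authority.

Funnel control [2] and prescribed performance control (PPC) [3] keep tracking errors within chosen bounds without using a model. They have been applied to underactuated vehicles [4] and combined with sampling-based planning [5]. Input limits are usually treated through a feasibility inequality [6], [7] or by widening the funnels online [8]. In those works the available control authority does not shrink to zero.

In the ship control literature, the surge force and the yaw moment are commonly independent inputs. This is the setting of the combined tracking and parking law in [9], and of the recent model-based designs for parking [10] and for references whose speed is bounded away from zero [11], [12]. Controlling a point ahead of the hull is a standard device [13]. For kinematic unicycles with positive speed, Consolini et al. [14] showed how the follower's input constraints and stand-off distance limit the leader's curvature. The geometry behind our threshold $\kappa^*$ should be credited to that work.

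The closest result is Theorem 1 of Lapandić et al. [1], which treats the coupled thrust and rudder constraints directly. It guarantees distance and orientation funnels if the reference starts ahead of the boat and

$$0<\underline F_T\le F_T(t),\qquad \bar F_u\le \bar F_T\cos\bar\alpha_r,\qquad \bar F_r\le \Delta_x\underline F_T\sin\bar\alpha_r .$$

Here $F_T$ is the applied thrust, and $\bar F_u,\bar F_r$ bound expressions that contain derivatives of the virtual controls. All three inequalities thus concern the unknown closed-loop solution. The first, a *thrust floor*, is violated in the experiment reported in [1].

Our contributions are 1) a stability theorem for the unchanged controller of [1], under open-loop hypotheses that allow zero thrust on arbitrarily long intervals, 2) a verification of these hypotheses for course-stable hulls with an aligned start, small disturbances and a relatively short coasting distance, and 3) matching low-speed lower bounds for constant funnels in calm water, valid for all admissible inputs.

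Compared with [1], we measure steering authority per distance traveled rather than per unit time. With the rudder hard over, the yaw moment is a fixed multiple of the surge force at every throttle setting, so forward motion always brings a proportional turn. Our conditions are sufficient and are not implied by those of [1]. They cover rest-to-rest missions on which the thrust floor provably fails (Corollary 1).

Section II states the problem, and Section III contains the stability results and lower bounds. Section IV treats motion planning, Section V gives an example, and Section VI concludes.

## II. Problem Formulation

Let $p\in\mathbb R^2$ be the position, $\psi\in\mathbb R$ the heading, $\nu=[u,v,r]^T$ the surge, sway and yaw velocities, and $x=(p,\psi,\nu)$. With $J(\psi)$ the planar rotation matrix, the dynamics are

$$
\begin{gathered}
\dot p=J(\psi)[u,v]^T,\qquad \dot\psi=r,\\
m_u\dot u=f_u(x,t)+X,\quad m_v\dot v=f_v(x,t)+Y,\quad m_r\dot r=f_r(x,t)+N .
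\end{gathered}\tag{1}
$$

The $m_i$ are positive, and the $f_i$ are continuous and locally Lipschitz in $x$. The controller uses none of them. The model of [1] is the case $m_u=m_v$. The thruster produces

$$X=F_T\cos\alpha_r,\qquad Y=F_T\sin\alpha_r,\qquad N=\Delta_xY,\qquad \Delta_x\ne0. \tag{2}$$

A measurable input is *admissible* if $F_T\in[0,\bar F_T]$ and $|\alpha_r|\le\bar\alpha_r$, where $\bar\alpha_r\in(0,\pi/6]$. We write $\ell=|\Delta_x|$ and $\gamma=\tan\bar\alpha_r<1$, so that $|N|\le\ell\gamma X$. All quantities are in SI units.

Our main example is the *maneuvering model* [15] with a stern thruster, $\Delta_x=-\ell$:

$$
\begin{aligned}
f_u&=m_vvr-D_u(u)+w_u(t),\\
f_v&=-m_uur-D_v(v)+w_v(t),\\
f_r&=-m_\Delta uv-D_r(r)+w_r(t).
\end{aligned}\tag{3}
$$

Here $m_\Delta=m_v-m_u\ge0$, the drag is $D_i(a)=d_ia+n_i|a|a$ with $d_i>0$ and $n_i\ge0$, and the $w_i$ are disturbances. Its low-speed turning radius and the offset of its pivot point are

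$$R=\frac{d_r}{\ell d_u\gamma},\qquad L_p=\frac{d_r}{\ell d_v}. \tag{4}$$

For a reference $p_{\rm des}$, let $z=J(\psi)^T(p_{\rm des}-p)$. The distance and orientation errors of [1] are $e_d=\|z\|$ and $e_o=-z_2/e_d$. The performance functions are

$$\rho_i(t)=(\rho_{i,0}-\rho_{i,\infty})e^{-l_it}+\rho_{i,\infty},\qquad i\in\{d,o,u,r\},$$

with $\rho_{i,0}\ge\rho_{i,\infty}>0$, $l_i>0$, $\rho_{o,0}<1$ and $\rho_{d,\infty}>\rho_{d,\min}>0$. The center and half-width of the distance funnel are $L=(\rho_d+\rho_{d,\min})/2$ and $h=(\rho_d-\rho_{d,\min})/2$. On these functions too, the subscripts $0$ and $\infty$ denote initial and limiting values.

**Problem 1.** Find conditions, not involving the closed-loop solution, under which the controller of [1] ensures

$$\rho_{d,\min}<e_d(t)<\rho_d(t),\qquad |e_o(t)|<\rho_o(t),\qquad t\ge0. \tag{5}$$

**Assumption 1.** The reference satisfies $\dot p_{\rm des}=V[\cos\chi,\sin\chi]^T$, where $V\ge0$ is piecewise continuous, $\chi$ is Lipschitz, $|\dot\chi|\le\bar\kappa V$ and $V+|\dot L|\le\bar V$.

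Thus $\bar\kappa$ bounds the path curvature. We impose no minimum speed and no acceleration bound. For an interval $I=[t_0,t_1]$, we write $S=S(I)=\int_IV$ and $U=\int_Iu$, and we denote the increment of a signal $a$ by $\Delta a$.

**Assumption 2.** There are positive constants $\bar X,\underline u,\bar u,\bar v,\bar r,u_0,X_0,c_0,c,R$, and constants $s\ge0$, $\mu\in[0,1)$, $q\ge1$, $L_p\in\mathbb R$, with the following property. Take any admissible input with $X\le\bar X$ on $[0,t']$. On this interval, the solution from $x(0)$ satisfies $-\underline u\le u\le\bar u$, $|v|\le\bar v$ and $|r|\le\bar r$. Moreover, for every $I\subset[0,t']$, with $E=c+sS$:

- **(H1)** If $X=0$ on $I$, then $U\le E$.
- **(H2)** If $X\ge X_0$ at all times in $I$ at which $u\le u_0$, then $\int_I(u_0-u)\le c_0$.
- **(H3)** If $N=\pm\ell\gamma X$ on $I$ with a fixed sign, then $\pm R\int_Ir\ge(1-\mu)U-E$.
- **(H4)** $R\int_I|r|\le qU+E$.
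- **(H5)** $\left|\int_I(v+L_pr)\right|\le\mu U+E$.

Properties (H1)–(H3) describe coasting, acceleration and turning. Property (H4) says that the hull does not spin on the spot, and (H5) says that its pivot point slips little sideways. Lemma 2 derives all of them from the parameters of (3).

## III. Main Results

### A. Transformed dynamics

Define $y=z-[L,0]^T$, $\theta=\chi-\psi$ and $\Lambda=L-L_p$. The vector $y$ is the offset of the reference from the center of the funnels. Differentiation gives

$$\dot y_1=V\cos\theta-\dot L-u+ry_2, \tag{6a}$$
$$\dot y_2=V\sin\theta-\Lambda r-(v+L_pr+ry_1), \tag{6b}$$
$$\dot\theta=\dot\chi-r. \tag{6c}$$

We call the start *aligned* if $y(0)=0$, $\theta(0)=0$ and $\nu(0)=0$.

### B. Control Design

We recall the controller of [1]. With $\mathrm T=\operatorname{atanh}$ and gains $k_i>0$,

$$
\begin{aligned}
\xi_d&=(e_d-L)/h, & u_{\rm des}&=k_d\mathrm T(\xi_d),\\
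\xi_u&=(u-u_{\rm des})/\rho_u, & X_{\rm des}&=-k_u\mathrm T(\xi_u),\\
\xi_o&=e_o/\rho_o, & r_{\rm des}&=-k_o\mathrm T(\xi_o),\\
\xi_r&=(r-r_{\rm des})/\rho_r, & N_{\rm des}&=-k_r\mathrm T(\xi_r).
\end{aligned}\tag{7}
$$

It is defined on the set $\Omega$ of pairs $(x,t)$ at which all $|\xi_i|<1$.

### C. Handling input constraints

If $X_{\rm des}\le0$, then $F_T=0$ and the rudder angle is irrelevant. Otherwise, as in [1],

$$\alpha_r=\operatorname{sat}_{[-\bar\alpha_r,\bar\alpha_r]}\arctan\frac{N_{\rm des}}{\Delta_xX_{\rm des}},\qquad F_T=\min\Big\{\bar F_T,\frac{X_{\rm des}}{\cos\alpha_r}\Big\}. \tag{8}$$

Write $a^\pm=\max\{\pm a,0\}$. The force $(X,Y)$ is obtained from $(X_{\rm des}^+,N_{\rm des}/\Delta_x)$ by clipping the second entry to $\pm\gamma X_{\rm des}^+$ and then projecting onto the disc of radius $\bar F_T$. Both maps are Lipschitz. Hence the closed loop is locally Lipschitz in $x$ on $\Omega$, even at zero thrust.

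We work in a box

$$-\epsilon_1\le y_1\le\epsilon_0,\qquad |y_2|\le\epsilon_2,\qquad|\theta|\le\bar\theta, \tag{9}$$

where $0<\epsilon_0\le\epsilon_1<\min\{R,L_\infty\}$, $0<q\epsilon_2<R$ and $0<\bar\theta<\pi/2$. In this box,

$$y_1\le e_d-L\le y_1+\zeta,\qquad \zeta=\frac{\epsilon_2^2}{2(L_\infty-\epsilon_1)}. \tag{10}$$

Define the thresholds

$$a_0=\frac{h_0}{k_d}\Big(u_0+\frac{\rho_{u,0}X_0}{k_u}\Big),\quad a_1=\frac{h_0\underline u}{k_d}+\zeta,\quad a_2=\frac{\rho_{o,0}\rho_{d,0}}{k_o}\Big(\bar r+\frac{\rho_{r,0}\ell\gamma\bar X}{k_r}\Big).$$

**Lemma 1.** *Let $(x,t)\in\Omega$ satisfy (9), $u\ge-\underline u$, $|r|\le\bar r$ and $X_{\rm des}\le\bar X$.*

1. *If $y_1\ge a_0$ and $u\le u_0$, then $X\ge\min\{X_0,\bar F_T\cos\bar\alpha_r\}$.*
2. *If $y_1\le-a_1$, then $X=0$.*
3. *If $\pm y_2\ge a_2$, then $N=\pm\ell\gamma X$.*

*Proof:* We use (10) and the fact that $\mathrm T$ is odd, with $\mathrm T(\xi)\ge\xi$ on $[0,1)$. In case 1, $u_{\rm des}\ge k_da_0/h_0$, so $X_{\rm des}\ge X_0$. In case 2, $u_{\rm des}\le-\underline u\le u$, so $X_{\rm des}\le0$. If $y_2\ge a_2$, then $e_d<\rho_{d,0}$ gives $r_{\rm des}\ge k_oa_2/(\rho_{o,0}\rho_{d,0})$. Hence $N_{\rm des}\ge\ell\gamma\bar X\ge\ell\gamma X_{\rm des}$, and (8) gives $N=\ell\gamma X$. The other sign is symmetric. ∎

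### D. Stability

The conditions use the following quantities:

$$
\begin{gathered}
\lambda=\frac{\mu R+q\epsilon_1}{R-q\epsilon_2},\qquad \sigma=\lambda(1+s)+2s,\qquad \beta=\lambda(L_0-L_\infty+2\epsilon_1+c)+2c,\\
A=\frac{(1-\mu)R}{R+q\epsilon_2}(\cos\bar\theta-s)-s,\qquad g=\frac{\Lambda_\infty A}{R}-\sin\bar\theta-\sigma,\\
b(t)=\max\{a_2,\ |y_2(0)|-gS([0,t])\}+\beta+\frac{2\Lambda_0(\epsilon_1+c)}{R}.
\end{gathered}
$$

**Theorem 1.** *Consider (1), (2) under the controller (7), (8). Let Assumptions 1 and 2 hold, with $\Lambda_\infty>0$. Suppose that a box (9) and an angle $\theta_0\ge|\theta(0)|$ satisfy*

$$\bar V+\bar r\epsilon_2\le u_0,\qquad X_0\le\bar F_T\cos\bar\alpha_r,\qquad \max\{a_0,y_1(0)\}+c_0<\epsilon_0, \tag{11a}$$
$$3s\le\cos\bar\theta,\qquad \max\{a_1,-y_1(0)\}+3c<\epsilon_1, \tag{11b}$$
$$g\ge0,\qquad b(0)<\epsilon_2, \tag{11c}$$
$$\Lambda_0\bar\kappa+\sigma\le\sin\theta_0,\qquad 2\epsilon_2+\beta<\Lambda_\infty(\bar\theta-\theta_0). \tag{11d}$$

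*Suppose also that the funnels satisfy*

$$\epsilon_1+\zeta<h_\infty,\qquad \bar\xi_o:=\sup_{t\ge0}\frac{b(t)}{\rho_o(t)(L(t)-\epsilon_1)}<1, \tag{12a}$$
$$\max\{\hat u+\underline u,\ \check u+\bar u\}<\rho_{u,\infty},\qquad \bar r+k_o\mathrm T(\bar\xi_o)<\rho_{r,\infty}, \tag{12b}$$
$$k_u\mathrm T\big((\hat u+\underline u)/\rho_{u,\infty}\big)<\bar X, \tag{12c}$$

*where $\hat u=k_d\mathrm T((\epsilon_0+\zeta)/h_\infty)$ and $\check u=k_d\mathrm T(\epsilon_1/h_\infty)$.*

*Then the solution exists for all $t\ge0$ and satisfies (5), (9) and $|y_2(t)|\le b(t)$. The velocities and all signals in (7) are bounded.*

**Remark 1.** Conditions (11) and (12) involve only the hull constants, the design parameters, the reference and the initial state. They do not involve $\dot u_{\rm des}$, $\dot r_{\rm des}$ or a lower bound on $F_T$.

**Remark 2.** The bound $b(t)$ decreases with the distance covered by the reference, since a boat at rest cannot correct its heading. Condition (12a) matches the decay of the orientation funnel to that distance.

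*Proof of Theorem 1:* We construct a local solution, derive estimates valid on every time interval, and then show that the solution cannot reach the boundary of the box.

**Part I:** Consider any state that satisfies (9), $|y_2|\le b(t)$ and the velocity bounds of Assumption 2. By (10) and (12a), $-\check u\le u_{\rm des}\le\hat u$ and $|\xi_o|\le\bar\xi_o$. Hence (12) provides constants $\bar\xi$ and $\bar X'$, independent of $t$, such that

$$\max_i|\xi_i|\le\bar\xi<1,\qquad X_{\rm des}\le\bar X'<\bar X. \tag{13}$$

The initial state is of this kind, and by (11) it satisfies (9) strictly. There is therefore a unique maximal solution in $\Omega$. Let $t^*>0$ be the supremum of the times up to which it exists and satisfies both (9) and $X_{\rm des}\le\bar X$. Since $X\le X_{\rm des}^+$, Assumption 2 and Lemma 1 apply on $[0,t^*)$.

**Part II:** Let $I\subset[0,t^*)$. By (H4) and $\epsilon_j\le R$,

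$$\int_I|ry_j|\le\frac{q\epsilon_j}{R}U+E,\qquad j=1,2. \tag{14}$$

We integrate (6a) and use $|\Delta y_1|\le2\epsilon_1$ and $0\le-\Delta L\le L_0-L_\infty$. This gives

$$(1+q\epsilon_2/R)\,U\ge(\cos\bar\theta-s)S-2\epsilon_1-c, \tag{15a}$$
$$(1-q\epsilon_2/R)\,U\le(1+s)S+L_0-L_\infty+2\epsilon_1+c. \tag{15b}$$

From (H5), (14) and (15b),

$$\Big|\int_I(v+L_pr+ry_1)\Big|\le\Big(\mu+\frac{q\epsilon_1}R\Big)U+2E\le\sigma S+\beta. \tag{16}$$

If $N=\ell\gamma X$ on $I$, then (H3) and (15a) give

$$R\int_Ir\ge AS-2(\epsilon_1+c). \tag{17}$$

Note that $A>0$, because $g\ge0$.

**Part III:** In each case below, a signal is beyond a threshold at some $t_1<t^*$. We let $I=[t_0,t_1]$ be the longest interval on which it is at or beyond that threshold. Then either $t_0=0$ or the signal equals the threshold at $t_0$.

*Case $y_1(t_1)>a_0$.* By Lemma 1 and (11a), (H2) applies on $I$. Also $\dot y_1\le\bar V+\bar r\epsilon_2-u\le u_0-u$. Thus
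$$y_1(t_1)\le\max\{a_0,y_1(0)\}+c_0<\epsilon_0.$$

*Case $y_1(t_1)<-a_1$.* Now $X=0$ on $I$, so $U\le E$. By (6a), (14) and (11b),
$$\Delta y_1\ge S\cos\bar\theta-(1+q\epsilon_2/R)U-E\ge S\cos\bar\theta-3E\ge-3c.$$
Thus $-y_1(t_1)\le\max\{a_1,-y_1(0)\}+3c<\epsilon_1$.

*Case $y_2(t_1)>a_2$.* Here (17) holds on every subinterval of $I$. Put $\Psi(t)=\int_{t_0}^tr$. Since $\Lambda$ is positive and nonincreasing, integration by parts gives
$$\int_I\Lambda r=\Lambda(t_1)\Psi(t_1)+\int_I|\dot\Lambda|\Psi\ \ge\ \frac{\Lambda_\infty AS-2\Lambda_0(\epsilon_1+c)}R.$$
Together with (6b) and (16), this yields
$$\Delta y_2\le-gS+\beta+2\Lambda_0(\epsilon_1+c)/R.$$
Thus $y_2(t_1)\le b(t_1)\le b(0)<\epsilon_2$. The case $y_2(t_1)<-a_2$ is symmetric.

*Case $\theta(t_1)>\theta_0$.* Here $\theta(t_0)=\theta_0$. By (6b) and (6c),
$$\Lambda\dot\theta=\Lambda\dot\chi-V\sin\theta+\dot y_2+(v+L_pr+ry_1).$$
Since $\theta\ge\theta_0$ on $I$, integration by parts and (16) give
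$$\Lambda_\infty(\theta(t_1)-\theta_0)\le\int_I\Lambda\dot\theta\le(\Lambda_0\bar\kappa-\sin\theta_0+\sigma)S+2\epsilon_2+\beta.$$
By (11d), $\theta(t_1)\le\theta_0+(2\epsilon_2+\beta)/\Lambda_\infty<\bar\theta$. The case $\theta(t_1)<-\theta_0$ is symmetric.

On $[0,t^*)$, therefore, (9) holds with a uniform margin and $|y_2|\le b(t)$. Consequently (13) holds there as well. If $t^*$ were finite, the solution would remain in a compact subset of $\Omega$ and extend beyond $t^*$, with (9) and $X_{\rm des}\le\bar X$ still valid for a short time. This contradicts the definition of $t^*$. Hence $t^*=\infty$, and (13) gives (5) and the boundedness of the signals in (7). ∎

### E. The maneuvering model

For model (3), define the top speed $u_T$ by $D_u(u_T)=\bar F_T$. We call the hull *course-stable* if

$$m_um_\Delta u_T^2<d_vd_r.$$

This is the usual condition for linear stability of straight motion up to speed $u_T$. It holds automatically when $m_u=m_v$, as in [1].

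We measure the disturbances by $\omega=|w_u|+(|w_v|+|w_r|)/\gamma$ and use the smallness conditions

$$\gamma\bar V\le\delta,\qquad \omega\le\delta\bar V,\qquad \int_I\omega\le\bar V+\delta S(I)\quad\text{for all }I. \tag{18}$$

With $R$ and $L_p$ from (4), define

$$\kappa^*=\frac{\Lambda_\infty}{\Lambda_0\sqrt{R^2+\Lambda_\infty^2}}.$$

For a constant distance funnel, this is $(R^2+\Lambda^2)^{-1/2}$.

**Theorem 2.** *Fix $\bar F_T$, a course-stable hull (3), and numbers $K\ge1$ and $\vartheta\in(0,1)$. There are $C_*,\delta>0$, depending only on these data, with the following property. Let the start be aligned, let Assumption 1 and (18) hold with $\bar V>0$, and suppose that*

$$\frac{k_d}{h},\ \frac{k_u}{\rho_u},\ \frac{k_o}{\rho_o},\ \frac{k_r}{\rho_r},\ \frac\Lambda R\ \in[1/K,K]\quad\text{for all }t, \tag{19a}$$
$$\bar\kappa\le\vartheta\kappa^*,\qquad D_u(\bar V)\le\vartheta\bar F_T\cos\bar\alpha_r, \tag{19b}$$
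$$\min\{h_\infty,\ \rho_{u,\infty},\ R\rho_{o,\infty},\ R\rho_{r,\infty}\}\ge C_*\bar V. \tag{19c}$$

*Then the solution under (7), (8) exists for all $t\ge0$ and satisfies (5) and $\|y\|\le C_*\bar V$. The velocities and all signals in (7) are bounded.*

**Remark 3.** No high gain is needed. Take any positive gains, any constant funnels with $L>L_p$, and any $\bar\kappa<\kappa^*$. In calm water, Theorem 2 applies to them for all sufficiently small $\bar V$.

**Remark 4.** The constants do not depend on $\bar\alpha_r$. The product $\gamma\bar V$ is proportional to the ratio of the coasting distance $m_u\bar V/d_u$ to the turning radius. Every speed below $u_T$ is therefore covered if the rudder limit is reduced in software. The price is a larger $R$ and, by (19a), a longer stand-off distance $L$.

**Remark 5.** Condition (18) allows persistent disturbances while the reference moves, but only a bounded impulse during each stop. Indefinite station keeping in wind is not covered.

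**Lemma 2.** *Fix $\bar F_T$, a course-stable hull (3), $K_1>0$ and $\iota\in(0,1)$. There are $C,\delta_0>0$ with the following property. If $\nu(0)=0$, $0<\bar V\le u_T$, and (18) holds with $\delta\le\delta_0$, then Assumption 2 holds with (4) and*

$$
\begin{gathered}
\bar X=K_1\bar V,\quad \underline u=\iota\bar V,\quad u_0=(1+\iota)\bar V,\quad X_0=D_u(u_0)+d_u\underline u,\quad c_0=3m_u\bar V/d_u,\\
\bar u,\,c\le C\bar V,\qquad \bar v,\,\bar r,\,\mu\le C\gamma\bar V,\qquad s\le C\delta,\qquad q\le C.
\end{gathered}
$$

*Proof:* Put $\eta=\gamma\bar V\le\delta$. The constants $C$, and those hidden in $\lesssim$, depend only on the fixed data. Differential inequalities hold almost everywhere.

**Part I: Pointwise bounds.** Course stability allows us to choose $u_1>u_T$ and $\varpi>0$ with $m_\Delta u_1<\varpi d_v$ and $\varpi m_uu_1<d_r$. Let $Z=m_r|r|+\varpi m_v|v|$. As long as $|u|\le u_1$,

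$$\dot Z\le-(d_r-\varpi m_uu_1)|r|-(\varpi d_v-m_\Delta u_1)|v|+C\gamma(X+\omega)\le-kZ+C\gamma(X+\omega) \tag{20}$$

for a fixed $k>0$. Hence $Z\lesssim\eta$.

The surge equation is $m_u\dot u=X-D_u(u)+G$, where $G=m_vvr+w_u$ satisfies $|G|\lesssim\eta^2+\delta\bar V\lesssim\delta\bar V$. For small $\delta_0$ we have $|G|\le d_u\underline u$. Scalar comparison then gives

$$-\underline u\le u\le C\bar V,\qquad D_u(u)\le\bar F_T+C\delta.$$

For small $\delta_0$, these bounds keep $|u|$ away from $u_1$. They therefore hold on all of $[0,t']$, and so does (20).

If $u\le u_0$ and $X\ge X_0$, then $m_u\dot u\ge d_u(u_0-u)$. Under the premise of (H2), $(u_0-u)^+$ thus decays at least at rate $d_u/m_u$, from a value of at most $3\bar V$. This proves (H2).

**Part II: Integral bounds.** Put

$$P=d_u^{-1}\int_IX,\qquad W=\bar V+\int_I\omega,\qquad \Theta=\eta P+W.$$

Integrating (20) gives $\int_IZ\lesssim\gamma(P+W)$, and hence $\int_I|G|\lesssim\Theta$. Applying the surge equation to $u^+$ and $u^-$, we obtain

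$$\int_Iu^+\le P+C\Theta,\qquad\int_Iu^-\le C\Theta. \tag{21}$$

The same equation gives $d_uP\le(d_u+n_uu_1)\int_Iu^++C\Theta$. We substitute $\int_Iu^+=U+\int_Iu^-$ and absorb the term $C\eta P$, which is possible for small $\delta_0$. The result is

$$P\le C_1U+C_2W \tag{22}$$

with fixed $C_1,C_2>0$.

Since $N+\ell Y=0$, the thrust cancels from the derivative of $m_rr+\ell m_vv$. Therefore

$$\ell d_v\int_I(v+L_pr)=-\Delta(m_rr+\ell m_vv)-\int_I\big(m_\Delta uv+\ell m_uur+n_r|r|r+\ell n_v|v|v-w_r-\ell w_v\big).$$

The absolute value of the right side is $\lesssim\eta+\bar V\int_IZ+W\lesssim\Theta$. Since $\gamma R$ is a fixed constant, we have shown

$$\Big|\int_I(v+L_pr)\Big|\le C\Theta,\qquad R\int_I|r|\le C(P+W). \tag{23}$$

Now suppose that $N=\ell\gamma X$ on $I$, so that $N\ge0\ge Y$. Let $Z_-=m_rr^-+\varpi m_vv^+$. The thrust cannot increase $Z_-$. Using $uv\le u_1v^++u^-|v|$ and $-ur\le u_1r^-+u^-|r|$, we find, as in (20),

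$$\dot Z_-\le-kZ_-+C(\eta u^-+\gamma\omega).$$

By (21) and $\bar V\le\min\{W,u_T\}$, this gives $\int_IZ_-\lesssim\gamma\Theta$, and so $\int_Iuv\le C\gamma\Theta$. Each of $|\Delta r|$, $\int_Ir^2$ and $\int_I|w_r|$ is also $\lesssim\gamma\Theta$. Integrating the yaw equation and using (21), we conclude that

$$R\int_Ir\ge P-C\Theta\ge U-C'\Theta. \tag{24}$$

The opposite rudder position follows by reflection.

Finally, $W\le2\bar V+\delta S$ by (18), and $\Theta\le C_1\eta U+CW$ by (22). Property (H1) follows from (21) with $P=0$. Properties (H3)–(H5) follow by taking a common, sufficiently large constant in (23) and (24) and then substituting these bounds and (22). ∎

*Proof of Theorem 2:* We choose the constants of Theorem 1 in order. Note that $\bar V\le u_T$ by (19b), that $\bar V/R\lesssim\delta$, and that $\mathrm T(\xi)\le2\xi$ on $[0,1/2]$. Hidden constants depend only on the data fixed in the theorem.

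**Part I: The box.** Choose $\iota\in(0,1)$ with $\vartheta((1+\iota)^2+\iota)\le1$, and define $\underline u,u_0,X_0,c_0$ as in Lemma 2. Then

$$X_0\le((1+\iota)^2+\iota)D_u(\bar V)\le\bar F_T\cos\bar\alpha_r.$$

These four quantities do not depend on $K_1$, and (19a) gives $a_0+c_0\le C_0\bar V$ for a fixed $C_0$. Set

$$\epsilon_0=(C_0+1)\bar V,\qquad K_1=2K\big(2K(C_0+2)+1\big)+1.$$

Apply Lemma 2 with this $K_1$, and set $\epsilon_1=\epsilon_0+(K+1)\bar V+3c\lesssim\bar V$.

Since $\rho_{d,0}\le2(KR+L_p)\lesssim R$, we have $a_2\lesssim R\gamma\bar V\lesssim\bar V$. For every $\epsilon_2\le R/(2q)$ we have $\lambda\lesssim\bar V/R$. As $L_0-L_\infty\le KR$, it follows that $\beta\lesssim\bar V$ and $b(0)\le C_3\bar V$, with $C_3$ independent of $\epsilon_2$. Set $\epsilon_2=(C_3+1)\bar V$.

For small $\delta$,

$$q\epsilon_2\le R/2,\qquad \epsilon_1\le R/(2K)\le L_\infty/2,\qquad \zeta\le\bar V,\qquad \bar r\epsilon_2\le\iota\bar V.$$

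In particular, $a_1\le(K+1)\bar V$. This proves (11a) and the second inequalities in (11b) and (11c).

**Part II: The angles.** Let $\theta^*=\arctan(\Lambda_\infty/R)$, so that $\Lambda_0\kappa^*=\sin\theta^*$. Fix $\vartheta<\vartheta_0<\vartheta_1<1$, and define acute angles by $\sin\theta_0=\vartheta_0\sin\theta^*$ and $\sin\bar\theta=\vartheta_1\sin\theta^*$. Since $\tan\theta^*\in[1/K,K]$, the four numbers

$$\cos\bar\theta,\qquad \tan\theta^*\cos\bar\theta-\sin\bar\theta,\qquad \sin\theta_0-\Lambda_0\bar\kappa,\qquad\bar\theta-\theta_0$$

have a fixed positive lower bound. On the other hand, $s$, $\sigma$, $|A-\cos\bar\theta|$ and $(2\epsilon_2+\beta)/\Lambda_\infty$ are all $\lesssim\delta$. The rest of (11) follows for small $\delta$.

**Part III: The funnels.** By (19c), $(\epsilon_1+\zeta)/h_\infty$ and $\bar\xi_o\le2K\epsilon_2/(R\rho_{o,\infty})$ are at most $1/2$ when $C_*$ is large. Then (19a) gives

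$$\hat u\le2K(C_0+2)\bar V,\qquad \check u\lesssim\bar V,\qquad \bar r+k_o\mathrm T(\bar\xi_o)\lesssim\bar V/R.$$

Enlarging $C_*$ gives (12b) and $(\hat u+\underline u)/\rho_{u,\infty}\le1/2$. The left side of (12c) is then at most $2K(\hat u+\underline u)<K_1\bar V$. Theorem 1 applies and gives $\|y\|\le\epsilon_1+\epsilon_2$, which is at most $C_*\bar V$ after a last enlargement of $C_*$. ∎

### F. Limits of performance

The next result applies to every admissible input, including inputs computed from the exact model and the entire future reference.

**Theorem 3.** *Consider model (3) with $w=0$, fixed input limits, constant $L$ and an aligned start.*

1. *Let $\kappa>(R^2+\Lambda^2)^{-1/2}$, or let $\Lambda<0$ and $\kappa>0$. There are $\epsilon_*,V_*>0$ such that, if the reference follows a circle of curvature $\kappa$ at any constant speed $V\in(0,V_*]$, every admissible input gives $\sup_t\|y(t)\|>\epsilon_*$.*
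2. *Let $\tau_u=m_u/d_u$, and let the reference move straight at speed $\bar V$ on $[0,\tau_u]$ and then stop. For all sufficiently small $\bar V>0$, every admissible input gives $\sup_t\|y(t)\|>\tau_u\bar V/7$.*

**Remark 6.** In this setting, let the hull be course-stable and let $L>L_p$. Let $\mathcal E$ be the supremum, over the references of Assumption 1, of the infimum of $\sup_t\|y\|$ over admissible inputs. Theorems 2 and 3 give, for small $\bar V$,

$$\tau_u\bar V/7\le\mathcal E\le C_*\bar V\quad\text{if }\bar\kappa<\kappa^*,\qquad\qquad \mathcal E\ge\epsilon_*\quad\text{if }\bar\kappa>\kappa^*.$$

The controller (7), (8) achieves the upper bound. Smoothing the velocity jumps in item 2 changes $y$ arbitrarily little, so the order of the lower bound is the same for smooth references.

**Remark 7.** From an aligned start, (5) implies $\|y\|\le h+L\arcsin\rho_o$. Theorem 3 therefore rules out narrow funnels. It does not rule out wide funnels above $\kappa^*$, and it leaves the case $\bar\kappa=\kappa^*$ open.

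*Proof of Theorem 3:* Fix a small $\eta>0$, and suppose that $V\le\eta^4$ and $\|y\|\le\eta^4$ for all $t$. The constants below depend only on the hull, the input limits, $L$ and $\kappa$. Write (3) as

$$M\dot\nu=-D\nu+[X,Y,N]^T+\varphi(\nu),$$

where $M=\operatorname{diag}(m_i)$, $D=\operatorname{diag}(d_i)$ and $\|\varphi(\nu)\|\le C\|\nu\|^2$.

**Part I: The motion stays slow.** As long as $\|\nu\|\le\eta$, we have $|\dot u|\le C$. By (6a), the mean of $u$ over any interval of length $\eta^2$ is at most $4\eta^2$ in absolute value. Together with $u(0)=0$, this gives $|u|\le C\eta^2$.

The surge equation now gives $\int_IX\le C\eta^2$ whenever $I$ has length at most one. Since $|Y|,|N|\le CX$, variation of constants yields $\|\nu\|\le C\eta^2<\eta$. Hence $\|\nu\|<\eta$ for all time.

Differentiating $\sum_im_i|\nu_i|$ and absorbing $\|\varphi\|\le C\eta\|\nu\|$, we obtain

$$\int_I\|\nu\|\le C(\|\nu(t_0)\|+P),\qquad P=d_u^{-1}\int_IX. \tag{25}$$

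Put $Q=d_r^{-1}\int_IN$, so that $R|Q|\le P$. By (25) and the integrated dynamics, the integrals of $u$, $v$ and $r$ over $I$ equal $P$, $-L_pQ$ and $Q$, up to errors $O(\eta)(1+P)$. Integrating (6a) gives $P\le2S+1$ for small $\eta$. Hence (6) yields

$$\int_IV\cos\theta=P+\mathcal R_1,\qquad \int_IV\sin\theta=\Lambda Q+\mathcal R_2,\qquad \Delta\theta=\Delta\chi-Q+\mathcal R_3, \tag{26}$$

with $|\mathcal R_j|\le C\eta(1+S)$.

**Part II: Circles.** By symmetry we may take $\Delta\chi=\kappa S$. We first show that $|\theta|<\pi$ for all time. Otherwise, there is an interval on which $|\theta|$ stays in $[2\pi/3,\pi]$ and passes from one endpoint to the other. There, the first relation in (26) gives $P+S/2\le C\eta(1+S)$. Thus $P$, $S$ and $Q$ are $O(\eta)$, and so is $\Delta\theta$. This is impossible for small $\eta$.

Take $I=[0,t]$ and let $t\to\infty$. The third relation in (26) gives $\limsup|Q/S-\kappa|\le C\eta$. The first two give

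$$S\ge\sqrt{P^2+\Lambda^2Q^2}-C\eta(1+S)\ge|Q|\sqrt{R^2+\Lambda^2}-C\eta(1+S).$$

Hence $\kappa\sqrt{R^2+\Lambda^2}\le1+C\eta$. If $\kappa>(R^2+\Lambda^2)^{-1/2}$, this fails for small $\eta$.

If instead $\Lambda<0$, eliminating $Q$ from (26) gives

$$\theta(t)\ge\kappa S+|\Lambda|^{-1}\int_0^tV\sin\theta-C\eta(1+S).$$

Choose $\theta_1\in(0,\pi/2)$ with $\sin\theta_1\le|\Lambda|\kappa/2$. For small $\eta$, as long as $\theta\ge-\theta_1$ we have $\theta(t)\ge\kappa S/4-C\eta>-\theta_1$. This bound therefore holds for all time, contradicting $|\theta|<\pi$. Item 1 follows with $\epsilon_*=V_*=\eta^4$.

**Part III: Stopping.** Suppose that $\|y\|\le\epsilon:=\tau_u\bar V/7$, where $\bar V$ is so small that $\max\{\bar V,\epsilon\}\le\eta^4$. Write $U(t)$ and $P(t)$ for the integrals over $[0,t]$. The path has finite length, so $P_\infty=\lim_{t\to\infty}P(t)$ is finite. By (25), $\int_0^\infty\|\nu\|\le CP_\infty$. Since $\nu$ is Lipschitz, $\nu\to0$. The surge equation gives

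$$U(t)+\tau_uu(t)=P(t)+O(\eta P_\infty). \tag{27}$$

By (6a), $U(t)\le\tau_u\bar V+\epsilon+C\epsilon P_\infty$. Letting $t\to\infty$ in (27), we find $P_\infty\le C\bar V$. Then $|\theta|\le\int_0^\infty|r|\le C\bar V$, and (6a) gives

$$\big|U(t)-\bar V\min\{t,\tau_u\}\big|\le\epsilon+C\bar V^2. \tag{28}$$

Since $P(t)$ is nondecreasing, (27) and (28) imply

$$U(t)+\tau_uu(t)\le\tau_u\bar V+\epsilon+C\eta\bar V.$$

By (28), the mean of the left side over $[0,\tau_u]$ is at least $\tfrac32\tau_u\bar V-2\epsilon-C\bar V^2$. Therefore $\tau_u/2\le3\tau_u/7+C\eta$, which is false for small $\eta$. ∎

## IV. Kinodynamic motion-planning

Theorem 2 separates the choice of the path from its timing. Let the hull lie in a disc of radius $r_b$ about $p$. Let $\Gamma$ be a regular $C^2$ path of finite length that starts at $p(0)+L_0[\cos\psi(0),\sin\psi(0)]^T$ in the direction of the initial heading.

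**Corollary 1.** *Let $\Gamma$ have curvature at most $\vartheta\kappa^*$ and distance greater than $\rho_{d,0}+r_b$ from the obstacles. Let $p_{\rm des}$ traverse $\Gamma$ with any timing allowed by Assumption 1 and then remain at its endpoint. Under the remaining hypotheses of Theorem 2, the USV avoids all obstacles and converges to a rest pose. In that pose, the point at distance $L_\infty$ ahead of it lies within $C_*\bar V$ of the endpoint. Moreover, $\int_0^\infty F_T<\infty$, so no positive thrust floor exists.*

*Proof:* Collision avoidance follows from $e_d<\rho_{d,0}$. Since $S$ is bounded, (15b) bounds $U$ and (18) bounds $W$, uniformly in $I$. By (22), $X$ is integrable, and hence so is $F_T\le X/\cos\bar\alpha_r$. By (20) and (21), $\|\nu\|$ is integrable, so the pose converges. Since $\nu$ is Lipschitz, $\nu\to0$. The terminal estimate is the limit of $\|y\|\le C_*\bar V$. ∎

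The curvature bound can be imposed in a B-spline planner such as that of [1]. Consider a uniform cubic segment with control points $\mathbf q_{k-3},\dots,\mathbf q_k$. Its first and second derivatives with respect to the local parameter are convex combinations of the first and second differences of these points. Fix a unit vector $\mathbf t_k$ and a number $\lambda_k>0$, and impose the convex constraints

$$
\begin{aligned}
\mathbf t_k^T(\mathbf q_j-\mathbf q_{j-1})&\ge\lambda_k, && j=k-2,k-1,k,\\
\|\mathbf q_j-2\mathbf q_{j-1}+\mathbf q_{j-2}\|&\le\vartheta\kappa^*\lambda_k^2, && j=k-1,k.
\end{aligned}
$$

The curvature of the segment is then at most $\|\Gamma''\|/\|\Gamma'\|^2\le\vartheta\kappa^*$. These constraints exclude repeated control points, so stops are produced by the timing law.

## V. Numerical Example

We evaluate the threshold for a hypothetical hull with $m_u=m_v$, $d_u=200$, $d_v=d_r=800$, $\ell=2$ and $\bar\alpha_r=\pi/6$. By (4), $R=2\sqrt3\approx3.46$ m and $L_p=0.5$ m.

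The experiment in [1] uses $\rho_{d,\min}=0.5$ m and $\rho_d=28$ m. For our hull these values give $\Lambda=13.75$ m and a limiting path radius $1/\kappa^*\approx14.2$ m, about four times the turning radius. Reducing $\rho_d$ to $7.5$ m gives $1/\kappa^*\approx4.9$ m. A planner that respects only the turning radius can thus produce paths that no input tracks accurately at low speed.

The constants $C_*$ and $\delta$ obtained from our proofs are conservative. We have run no experiments, and we do not claim that our inequalities certify the trial in [1].

## VI. Conclusion

We proved that the funnel controller of [1] needs no thrust floor when the hull has suitable open-loop coasting and turning properties and the funnels accommodate the resulting overshoots. For course-stable hulls with an aligned start, small disturbances and a relatively short coasting distance, this gives a guarantee for complete missions with arbitrary stops. For constant funnels in calm water, both the curvature limit and the order of the error are optimal at low speed. The exact feasible region for a fixed wide funnel at a fixed speed remains open, as does a guarantee for this controller during indefinite stops in wind.
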